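\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Penalized Sieve Regression in Tensor Product Spaces\\ by an Elementary Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function with few active features and square-integrable mixed derivatives can be estimated at almost the univariate rate. Zhang and Simon showed this for the $l_1$-penalized sieve estimator built from products of cosines. In this paper we give a short, self-contained proof of their theorem. The cosine coefficients of such a function are absolutely summable, and this lets the basic inequality of the lasso control the generalization error directly. No compatibility constant, metric entropy, symmetrization or divisor asymptotics is needed. The proof also improves the factor $\log(d)\log(n)$ in the rate to $\log(dn)$. For fixed ambient dimension $d$ it covers the penalty level exactly as originally stated. With a large enough constant in the penalty it allows $d$ to grow arbitrarily fast, and we show that this constant cannot be omitted when $d$ grows.
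\end{abstract}

\section{Introduction}

Nonparametric regression with many features is feasible only when the regression function has some structure. Two useful kinds of structure are feature sparsity, where only $D$ of the $d$ features matter, and membership in a tensor product space \cite{lin}. Zhang and Simon \cite[Theorem~5.1]{zs} combined the two. They showed that a lasso fitted to a suitably ordered product basis has squared generalization error
\begin{equation}\label{eq:zs}
O_p\left(\log(d)\log(n)\left(\frac{\log^{D-1}n}{n}\right)^{2/3}\right).
\end{equation}

Their proof has three stages. Approximation bounds are derived from reproducing kernels and the average order of divisor functions. The training error is then bounded by an oracle inequality adapted from \cite{vdg}, which requires a lower bound on an empirical compatibility constant. Finally, training error is converted to generalization error by metric entropy bounds, symmetrization and a maximal inequality.

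In this paper we replace the first stage by Bessel's inequality and a harmonic sum (Lemma~\ref{lem:approx}). We replace the other two by one short deterministic calculation (Lemma~\ref{lem:oracle}), whose hypotheses follow from the inequalities of Hoeffding and Markov. Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the theorem and relates the argument to earlier work. The complete proof is in Appendices~\ref{app:approx} and~\ref{app:main}, and it uses no result from \cite{zs}.

\textbf{Notation:} As in \cite{zs}, $\mathbf{x}^k$ is the $k$-th entry of $\mathbf{x}$, and $\mathbb{N}^+=\{1,2,\dots\}$. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. For functions, $\|\cdot\|_2$ is the $L_2$ norm under Lebesgue measure, $\langle f,g\rangle_n=n^{-1}\sum_i f(\mathbf{X}_i)g(\mathbf{X}_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. We abbreviate
\[
\delta_n=\left(\frac{\log^{D-1}n}{n}\right)^{2/3}.
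\]

\section{Sparse Tensor Product Models and Sieve Estimation}\label{sec:model}

We observe i.i.d.\ pairs $(\mathbf{X}_i,Y_i)\in[0,1]^d\times\mathbb{R}$, $i=1,\dots,n$. Let $\rho_X$ be the law of $\mathbf{X}_i$, let $f^0(\mathbf{X}_i)=E[Y_i\mid\mathbf{X}_i]$, and let $\epsilon_i=Y_i-f^0(\mathbf{X}_i)$. The tensor product space $S_1([0,1]^D)$ consists of the functions whose weak derivatives $\partial^{\mathbf{a}}f$, $\mathbf{a}\in\{0,1\}^D$, are all square-integrable. The model and the basis are those of \cite{zs}, and we keep their labels.

\begin{itemize}
\item[(\textbf{SpS})] For some distinct indices $k_1,\dots,k_D$ and some $f^*\in S_1([0,1]^D)$, we have $f^0(\mathbf{x})=f^*(\mathbf{x}^{k_1},\dots,\mathbf{x}^{k_D})$. We let $Q$ be any number with $\sum_{\mathbf{a}\in\{0,1\}^D}\|\partial^{\mathbf{a}}f^*\|_2^2\le Q^2$.

\item[(\textbf{SpTB})] Put $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos((j-1)\pi x)$ for $j\ge2$. For $\mathbf{j}\in(\mathbb{N}^+)^d$ put
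\[
\psi_{\mathbf{j}}(\mathbf{x})=\prod_k\phi_{\mathbf{j}^k}(\mathbf{x}^k),\qquad c_{\mathbf{j}}=\prod_k\mathbf{j}^k .
\]
Call $\mathbf{j}$ \emph{admissible} if at most $D'$ of its entries exceed $1$. The sequence $\psi_1,\psi_2,\dots$ lists the $\psi_{\mathbf{j}}$ with admissible index in nondecreasing order of $c_{\mathbf{j}}$, with ties broken in any way.
\end{itemize}

The $\psi_j$ are orthonormal under Lebesgue measure, and $|\psi_j|\le2^{D'/2}$. For $\beta\in\mathbb{R}^{J_n}$ write $f_\beta=\sum_{j\le J_n}\beta_j\psi_j$. The penalized sieve estimator is $f_n^{PLS}=f_{\hat\beta}$, where $\hat\beta$ is any solution of
\begin{equation}\label{eq:lasso}
\min_{\beta\in\mathbb{R}^{J_n}}\ \frac1n\sum_{i=1}^n\big(Y_i-f_\beta(\mathbf{X}_i)\big)^2+\lambda_n\|\beta\|_1 .
\end{equation}

\section{Generalization Error of Penalized Sieve Estimators}\label{sec:main}

We will use Hoeffding's inequality in the following form \cite[Theorem~2.6.2]{versh}. There is an absolute constant $c_0>0$ such that independent, mean-zero variables $\xi_i$ with $E\exp(\xi_i^2/B^2)\le2$ satisfy
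\begin{equation}\label{eq:hoeffding}
P\left(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|>t\right)\le2\exp(-c_0nt^2/B^2),\qquad t>0.
\end{equation}
In the theorem, $d$ and the distribution of the data may change with $n$. The parameters $D,D',Q,\sigma,u,U,C_0,A$ are fixed, and $C$ denotes constants that depend only on them.

\begin{theorem}\label{th:main}
Assume (\textbf{SpS}) and (\textbf{SpTB}) with $D'\ge D$. Assume that the noise is sub-Gaussian, $E\exp(\epsilon_i^2/\sigma^2)\le2$, and that $\rho_X$ has a density with values in $[u,U]\subset(0,\infty)$. For any $C_0,A>0$, let
\[
J_n=\big\lceil C_0\,d^{D'}n^{1/3}\log^{D'-1}n\big\rceil,\qquad
\lambda_n=A\sqrt{\log(J_n)/n},\qquad
\kappa=\frac{c_0A^2}{2^{D'+4}\sigma^2}.
\]
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $A$ is large enough that $\kappa>1$, and $d$ is arbitrary;
\item[(ii)] $A$ is arbitrary, and $d$ is fixed or, more generally, $d^{D'}\le n^{\kappa/3}$ for large $n$.
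\end{enumerate}
Then, with probability tending to one as $n\to\infty$,
\[
\|f_n^{PLS}-f^0\|_{L_2(\rho_X)}^2\le C\log(dn)\left(\frac{\log^{D-1}n}{n}\right)^{2/3}.
\]
\end{theorem}

Since $\log(dn)\le3\log(d)\log(n)$ for $d,n\ge2$, this implies the rate \eqref{eq:zs}. The noise need not be independent of the features.

\subsection{A Technical Detail: The Constant in the Penalty}

The statement in \cite{zs} displays $\lambda_n$ with $A=1$, while its proof uses a constant that depends on the noise \cite[Corollary~D.5]{zs}. Theorem~\ref{th:main} covers both. Case (ii) gives the statement with $A=1$ for every fixed $d$ and every noise level. Case (i) gives it with a noise-dependent constant and no restriction on $d$. The remaining reading, in which $A=1$ while both the noise level and the growth of $d$ are unrestricted, is false.

\begin{proposition}\label{prop:counter}
Let $D=D'=1$, $f^0=0$ and $d=\lceil n^{1/9}\rceil$. Let the features be uniform on $[0,1]^d$, and let the noise be standard normal and independent of them. If $A=1$, then for any $C_0>0$ we have $\|f_n^{PLS}-f^0\|_{L_2(\rho_X)}^2\ge n^{-0.65}$ with probability tending to one.
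\end{proposition}

In this example \eqref{eq:zs} would give the smaller order $n^{-2/3}\log^2n$. This is an instance of the known failure of the lasso at small penalty levels \cite{bellec}. We verify it in Appendix~\ref{app:counter}, which plays no part in the proof of Theorem~\ref{th:main}.

\subsection{The Main Idea and Related Arguments}

Let $f_\beta$ approximate $f^0$, let $S$ be the support of $\beta$, and let $h=\hat\beta-\beta$. Comparing Gram matrices entry by entry shows that the empirical and population squared norms of $f_h$ differ by $O_p(\lambda_n)\|h\|_1^2$. If $\|h\|_1$ is bounded, this is of order $\lambda_n\|h\|_1$, which the basic inequality of the lasso already controls. We therefore write the basic inequality in terms of
\[
\sum_j\min(|\beta_j|,|h_j|)\ \le\ \min\big(\|\beta\|_1,\ \sqrt{|S|}\,\|h\|_2\big).
\]
The first bound is a constant in our model, so it keeps $\|h\|_1$ under control. The second bound gives the fast rate.

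The closest earlier argument we know is that of Bunea, Tsybakov and Wegkamp \cite[Theorem~2.1]{btw}, who bound the generalization error of a lasso with data-dependent weights over a bounded dictionary. We start from the same comparison of objective values as they do. Their bound involves the sup-norm of the approximation error, and they apply it with $A$ large and $|S|^2\log J_n=o(n)$. The same sparsity condition appears when a compatibility constant is transferred entrywise from the population to the sample, as in \cite{vdgb} and \cite[Lemma~D.4]{zs}. With $|S|\ge n^{1/3}$ it fails once $\log d\ge n^{1/3}$, although \eqref{eq:zs} is informative until $\log d$ is nearly $n^{2/3}$. Our argument needs no condition on $|S|$ and no sup-norm bound, so a single approximant serves for every $d$.

The other ingredients also have precedents. The entrywise comparison on an $l_1$-ball is the standard route to the slow rate $\sqrt{\log(J_n)/n}$ \cite{gr,chatterjee}. Loh and Wainwright \cite{lw} absorb a multiple of $\|h\|_1^2$ into the penalty by adding an $l_1$ constraint to the estimator; here no constraint is needed. Sun and Zhang \cite{sz} handle small penalties by letting a few noise correlations exceed the penalty level, and we do the same in case (ii). Lemma~\ref{lem:approx} is classical hyperbolic cross approximation \cite{dtu}. What we contribute is the way these steps are combined.

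\appendix

\section{Approximation Results}\label{app:approx}

We first construct an approximant of $f^0$ that is sparse, accurate and bounded in $l_1$. From here on we write $J=J_n$ and $\lambda=\lambda_n$.

\begin{lemma}\label{lem:approx}
In the setting of Theorem~\ref{th:main}, for all $n\ge n_0(D,C_0)$ there is a nonrandom $\beta\in\mathbb{R}^{J}$, with support $S$, such that
\[
|S|\le n\delta_n,\qquad \|f^0-f_\beta\|_2^2\le C\delta_n,\qquad \|\beta\|_1\le2^{D/2}Q .
\]
\end{lemma}

\begin{proof}
The coefficient $\theta_{\mathbf{j}}=\int f^0\psi_{\mathbf{j}}\,d\mathbf{x}$ vanishes unless $\mathbf{j}^k=1$ for every inactive feature $k$. The remaining indices are admissible because $D\le D'$, and we identify them with $(\mathbb{N}^+)^D$.

\emph{Decay.} Given $\mathbf{j}\in(\mathbb{N}^+)^D$, let $\mathbf{a}\in\{0,1\}^D$ mark the entries with $\mathbf{j}^k\ge2$. Let $\tilde\psi_{\mathbf{j}}$ be $\psi_{\mathbf{j}}$ with the cosines in those coordinates replaced by sines. Integrate by parts once in each marked coordinate. The sines vanish at $0$ and $1$, so there are no boundary terms, and
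\[
\Big|\int(\partial^{\mathbf{a}}f^*)\,\tilde\psi_{\mathbf{j}}\Big|
=|\theta_{\mathbf{j}}|\prod_{k:\,\mathbf{a}^k=1}\pi(\mathbf{j}^k-1)\ \ge\ c_{\mathbf{j}}|\theta_{\mathbf{j}}| .
\]
The $\tilde\psi_{\mathbf{j}}$ that share the same $\mathbf{a}$ are orthonormal. Bessel's inequality, summed over $\mathbf{a}$, gives
\begin{equation}\label{eq:decay}
\sum_{\mathbf{j}}c_{\mathbf{j}}^2\theta_{\mathbf{j}}^2\le Q^2 .
\end{equation}
Since $\sum_{\mathbf{j}}c_{\mathbf{j}}^{-2}=(\pi^2/6)^D\le2^D$, the Cauchy--Schwarz inequality gives $\sum_{\mathbf{j}}|\theta_{\mathbf{j}}|\le2^{D/2}Q$.

\emph{Counting.} For $T\ge1$ and $m\ge1$, fixing all entries but the last shows that
\begin{equation}\label{eq:count}
\#\{\mathbf{j}\in(\mathbb{N}^+)^m:c_{\mathbf{j}}\le T\}\le\sum_{\mathbf{j}^1,\dots,\mathbf{j}^{m-1}\le T}\frac{T}{\mathbf{j}^1\cdots\mathbf{j}^{m-1}}\le T(1+\log T)^{m-1}.
\end{equation}
Take $T=\min(C_0,1)\,\delta_n^{-1/2}$. For large $n$ we have $1\le T\le C_0n^{1/3}$ and $1+\log T\le\log n$. An admissible index equals $1$ outside some set of $m=\min(d,D')$ coordinates. By \eqref{eq:count}, at most $d^{D'}T\log^{D'-1}n\le J$ admissible indices have $c_{\mathbf{j}}\le T$. All of them therefore occur among the first $J$ in the list.

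\emph{Truncation.} We may thus define $\beta\in\mathbb{R}^J$ by $f_\beta=\sum_{c_{\mathbf{j}}\le T}\theta_{\mathbf{j}}\psi_{\mathbf{j}}$, and then $\|\beta\|_1\le2^{D/2}Q$. By \eqref{eq:count} with $m=D$, we have $|S|\le T\log^{D-1}n\le n\delta_n$. By Parseval's identity and \eqref{eq:decay}, $\|f^0-f_\beta\|_2^2\le Q^2/T^2\le C\delta_n$.
\end{proof}

\section{Theoretical Guarantee of the Estimator}\label{app:main}

We prove a deterministic bound on the coefficient error, and then check that its hypotheses hold with probability tending to one. Define the noise correlations, and the set on which they are large, by
\[
Z_j=\frac1n\sum_{i=1}^n\epsilon_i\psi_j(\mathbf{X}_i),\qquad W=\{j\le J:|Z_j|>\lambda/4\}.
\]
In case (i) the set $W$ will be empty with high probability. The two Gram matrices are $\hat\Sigma_{jk}=\langle\psi_j,\psi_k\rangle_n$ and $\Sigma_{jk}=E\hat\Sigma_{jk}$, for $j,k\le J$.

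\subsection{A Deterministic Oracle Inequality}

\begin{lemma}\label{lem:oracle}
Let $\rho_X$ have density at least $u>0$. Let $\beta\in\mathbb{R}^J$ have support $S$, and put $r=f^0-f_\beta$. Suppose that, for some $K,R>0$,
\begin{enumerate}
\item[(E1)] $|Z_j|\le K\lambda$ and $|\hat\Sigma_{jk}-\Sigma_{jk}|\le K\lambda$ for all $j,k\le J$;
\item[(E2)] $\|r\|_n^2/\lambda+\|\beta\|_1\le R$;
\item[(E3)] $64K^3\lambda|W|\le u$.
\end{enumerate}
Then, with $L=(8+64KR)/u$, every solution of \eqref{eq:lasso} satisfies
\[
\|\hat\beta-\beta\|_2^2\le2L\|r\|_n^2+L^2\lambda^2\big(\sqrt{|S|}+K\sqrt{|W|}\big)^2 .
\]
\end{lemma}

\begin{proof}
Put $h=\hat\beta-\beta$ and
\[
a=\|r\|_n^2/\lambda+\sum_j\min(|\beta_j|,|h_j|),\qquad b=K\sqrt{|W|}\,\|h\|_2 .
\]
The objective in \eqref{eq:lasso} is no larger at $\hat\beta$ than at $\beta$. Expanding the squares gives
\[
\|f_h\|_n^2\le2\langle r,f_h\rangle_n+2\sum_jZ_jh_j+\lambda\sum_j\big(|\beta_j|-|\beta_j+h_j|\big).
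\]
The first term on the right is at most $\frac12\|f_h\|_n^2+2\|r\|_n^2$. The second is at most $\frac\lambda2\|h\|_1+2\lambda b$, by treating $j\notin W$ and $j\in W$ separately. For the third, use $|\beta_j+h_j|\ge|\beta_j|+|h_j|-2\min(|\beta_j|,|h_j|)$. Rearranging, we obtain
\begin{equation}\label{eq:basic}
\|f_h\|_n^2+\lambda\|h\|_1\le4\lambda(a+b).
\end{equation}
Orthonormality and the density bound give $u\|h\|_2^2\le h^\top\Sigma h$. Hence, by (E1) and \eqref{eq:basic},
\[
u\|h\|_2^2\le\|f_h\|_n^2+K\lambda\|h\|_1^2\le4\lambda(a+b)+32K\lambda(a^2+b^2).
\]
By (E2) we have $a^2\le Ra$, and by (E3) we have $32K\lambda b^2\le\frac u2\|h\|_2^2$. Therefore
\[
\|h\|_2^2\le L\lambda(a+b)\le L\|r\|_n^2+L\lambda\big(\sqrt{|S|}+K\sqrt{|W|}\big)\|h\|_2 ,
\]
where the last step uses $\sum_j\min(|\beta_j|,|h_j|)\le\sum_{j\in S}|h_j|\le\sqrt{|S|}\,\|h\|_2$. The claim follows because $x^2\le p+qx$ implies $x^2\le2p+q^2$.
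\end{proof}

\subsection{Application to Sparse Tensor Product Models}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\beta$ from Lemma~\ref{lem:approx}. Each hypothesis of Lemma~\ref{lem:oracle} holds with probability tending to one:
\begin{itemize}
\item[(E1)] The variables $\epsilon_i\psi_j(\mathbf{X}_i)$ and $\psi_j(\mathbf{X}_i)\psi_k(\mathbf{X}_i)-\Sigma_{jk}$ have mean zero. Inequality \eqref{eq:hoeffding} applies to them with $B=2^{D'/2}\sigma$ and $B=3\cdot2^{D'}$, respectively. For a large constant $K=K(A,\sigma,D')$, each of the $J+J^2$ inequalities in (E1) fails with probability at most $2J^{-3}$. So (E1) fails with probability at most $4/J\to0$.

\item[(E2)] We have $E\|r\|_n^2\le U\|r\|_2^2\le C\delta_n$. By Markov's inequality, $\|r\|_n^2\le\delta_n\log n$ with probability tending to one. For large $n$ we have $\delta_n\log n\le An^{-1/2}\le\lambda$, so (E2) then holds with $R=1+2^{D/2}Q$.

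\item[(E3)] By \eqref{eq:hoeffding}, $E|W|\le2J^{1-\kappa}$. If $\kappa>1$, then $W$ is empty with probability tending to one. Otherwise (ii) gives $J\le n^{(1+\kappa)/3+o(1)}$, so that $E|W|\le n^{(1-\kappa^2)/3+o(1)}=o(n^{1/3})$ and $\lambda n^{1/3}\to0$. In either case, by Markov's inequality, both (E3) and $|W|\le n^{1/3}\le n\delta_n$ hold with probability tending to one.
\end{itemize}
On these events Lemma~\ref{lem:oracle} gives $\|\hat\beta-\beta\|_2^2\le C(\log n+n\lambda^2)\delta_n$. Since $n\lambda^2=A^2\log J\le C\log(dn)$,
\[
\|f_n^{PLS}-f^0\|_{L_2(\rho_X)}^2\le2U\big(\|\hat\beta-\beta\|_2^2+\|r\|_2^2\big)\le C\log(dn)\,\delta_n.\qedhere
\]
\end{proof}

\section{Small Penalties in Growing Dimension}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $J=\Theta(n^{4/9})$ and $\Sigma=I$, so $E\sum_{j,k}(\hat\Sigma_{jk}-\Sigma_{jk})^2\le4J^2/n\to0$. With probability tending to one, all eigenvalues of $\hat\Sigma$ therefore lie in $[0.9,1.1]$. Condition on such a design.

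The vector $Z\sim N(0,\hat\Sigma/n)$ has the law of $Z'+Z''$, where $Z'\sim N(0,0.9I/n)$ and $Z''\sim N(0,(\hat\Sigma-0.9I)/n)$ are independent. Given $Z''$, the $J$ events $|Z'_j+Z''_j|\ge0.6\lambda$ are independent. By the symmetry of $Z'_j$, each has probability at least
\[
P(Z_j'\ge0.6\lambda)=P\big(N(0,1)\ge\sqrt{0.4\log J}\big)=J^{-1/5-o(1)}.
\]
By Chebyshev's inequality, at least $J^{4/5-o(1)}$ indices have $|Z_j|\ge0.6\lambda$, with probability tending to one uniformly over such designs.

Since $Y_i=\epsilon_i$, the optimality conditions for \eqref{eq:lasso} give $|Z_j-(\hat\Sigma\hat\beta)_j|\le\lambda/2$ for all $j$. Thus $|(\hat\Sigma\hat\beta)_j|\ge0.1\lambda$ at each of those indices, and
\[
\|f_n^{PLS}-f^0\|_{L_2(\rho_X)}^2=\|\hat\beta\|_2^2\ge1.1^{-2}\|\hat\Sigma\hat\beta\|_2^2\ge\lambda^2J^{4/5-o(1)}=n^{-29/45-o(1)} .
\]
The claim follows because $29/45<0.65$.
\end{proof}

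\end{document}
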